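# Query Complexity Profiles of One-shot Learners with Counterexamples and Nearest Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber considered nine types of subset and membership queries for one-shot learning of indexed families, and separated them a few at a time. We determine how all nine can behave on a single class. When the learner has a text, every assignment of query complexities that respects the trivial inclusions is attained exactly by some indexed family. Without text, for classes that need unboundedly many membership queries, there is exactly one further restriction. We also settle the numbered open problems of their report, and find the exact cost of replacing $k$ subset queries by membership queries and text on a finite class: it is $2^k-2$ for $k\ge3$.

## 1 Introduction

A learner in Gold's model [Gol67] draws its information from a text, that is, a listing of the target language. A learner in Angluin's model [Ang88] questions a teacher and then commits to a single conjecture. Jain and Kinber [JK07, JK09] studied such *one-shot* learners, with and without text, for three kinds of questions: subset queries with arbitrary counterexamples (**SubQ**), subset queries with least counterexamples (**LSubQ**), and membership queries (**MemQ**). A negative datum may come alone, with the nearest positive example (**NP**), or with the nearest smaller positive example (**BNP**). This gives nine types of queries.

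Their main result is that the nine types satisfy no inclusions beyond the trivial ones, and that one query of one type often beats any number of another. They went on to ask how the numbers of queries of different types can be related on the *same* class. They proved a series of speedup theorems, each involving a few criteria, and left several combinations open. All our references to numbered results are to the report [JK07], which is the version we worked from.

Related forms of feedback include correction queries [BDT06, Tir08] and, more recently, contrastive examples [MSS+25, MSZ26]. Those papers work in other models. As far as we know, the results of Jain and Kinber have remained the strongest comparison of the nine types.

We call the list of the nine optimal query numbers of a class its *profile*. An entry is a positive integer, "finite but unbounded", or "not learnable". Sections 2 and 3 contain the definitions, and Section 4 develops a general construction. In Sections 5–7 we establish the following.

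(a) With text, the profiles are exactly the lists that respect the trivial inclusions (Theorem 9). This decides every inclusion between intersections and unions of the corresponding criteria. For example, all 70 conceivable patterns of learnability and non-learnability occur.

(b) Without text, and with no finite entry for membership queries, there is exactly one additional law. It concerns learners that ask a single subset query (Theorem 13). Under mild conditions, the profiles with and without text can be prescribed simultaneously (Theorem 12).

(c) Open Problems 40, 49(a), 49(b) and 50(b) of [JK07] have negative answers, and Problem 48(a) has a positive answer. The remaining numbered problems follow from results already in that report (Corollary 17).

(d) On a finite class, $k$ subset queries can be replaced by text and $2^k-1$ membership queries [JK07, Theorem 19]. This is optimal only for $k\le2$. For $k\ge3$ the exact bound is $2^k-2$ (Theorems 19 and 20).

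Several ingredients come from [JK07]: the reduction from the halting problem (Remark 4 there), languages that omit one element of a fixed set (Theorem 11), a language with several incomparable extensions (Theorem 23), exponentially spaced elements (Theorem 26(c)), an element that flags all languages but one (Theorem 32), and the simulation loop of Theorem 19. The new step in (a) and (b) is to build classes that have a prescribed difficulty for one type and are solved in one query by *every* type not below it, in a form that allows any collection of them to be combined.

## 2 Notation and Preliminaries

We write $N=\{0,1,\ldots\}$ and $[a,b]=\{x\in N\mid a\le x\le b\}$. The pairing function $\langle\cdot,\cdot\rangle$ is computable, bijective and increasing in both arguments. The running time of program $e$ on input $e$ is $\Phi_e(e)$, and $K=\{e\mid\Phi_e(e)<\infty\}$ is the undecidable halting set.

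A class $\mathcal L$ of subsets of $N$ is an *indexed family* if $\mathcal L=\{H_i\mid i\in N\}$, where "$x\in H_i$" is decidable in $x$ and $i$. Any such list is a *hypothesis space* for $\mathcal L$. All classes to be learned are indexed families. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The set of numbers in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$.

## 3 Definitions for Query Learning

We use the model of [JK07]. A learner for $\mathcal L$ is an algorithm with a hypothesis space of its choice. It must halt with an index of the target $L\in\mathcal L$, whatever permitted answers it receives and, if it has a text, whatever text for $L$ is supplied.

A subset query asks whether $H_i\subseteq L$. The answer 'no' comes with an arbitrary element of $H_i-L$ (**SubQ**) or with the least one (**LSubQ**). A membership query (**MemQ**) asks whether $x\in L$, and is allowed only for $x\in\bigcup\mathcal L$.

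A counterexample $x$, or a rejected membership query $x$, is accompanied by its *$\rho$-correction*, where $\rho\in\{\varepsilon,\mathbf{NP},\mathbf{BNP}\}$. The $\varepsilon$-correction is empty. The **NP**-correction is the first element of $L$ among $x-1,x+1,x-2,x+2,\ldots$. The **BNP**-correction is the largest element of $L$ below $x$. If no such element exists, the correction is 'none'.

**Definition 1** The *types* are $\rho\mathbf{SubQ}$ and $\rho\mathbf{LSubQ}$ (the subset types) and $\rho\mathbf{MemQ}$ (the membership types). Put $\rho\preceq\rho'$ if $\rho=\varepsilon$ or $\rho=\rho'$. Put $\rho\mathbf X\preceq\rho'\mathbf X'$ if $\rho\preceq\rho'$ and either $\mathbf X=\mathbf X'$ or $(\mathbf X,\mathbf X')=(\mathbf{SubQ},\mathbf{LSubQ})$.

For a type $Q$, the criterion $Q^a\mathbf{FIN}$ consists of the classes learnable with at most $a$ queries of type $Q$. The criterion $Q^a\mathbf{TxtFIN}$ also allows a text. The superscript $*$, usually omitted, allows any finite number of queries.

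**Definition 2** Let $V=\{1<2<\cdots<*<\infty\}$. A *profile* is a map $p$ from the nine types to $V$. It is *monotone* if $Q\preceq Q'$ implies $p(Q)\ge p(Q')$.

Let $t_{\mathcal L}(Q)$ be the least $a\in V-\{\infty\}$ with $\mathcal L\in Q^a\mathbf{TxtFIN}$, or $\infty$ if there is none. Define $c_{\mathcal L}(Q)$ in the same way from $Q^a\mathbf{FIN}$.

Clearly $t_{\mathcal L}$ and $c_{\mathcal L}$ are monotone, and $t_{\mathcal L}\le c_{\mathcal L}$.

**Proposition 3** [JK07, Theorem 2 and Propositions 16, 17]

*(a) $Q\mathbf{FIN}=Q\mathbf{TxtFIN}$ for every type $Q$.*

*(b) A class of at most $k+1$ languages is in $\mathbf{MemQ}^k\mathbf{FIN}$.*

*(c) For $k\in N$, every class in $\mathbf{BNPMemQ}^k\mathbf{FIN}$ is finite.*

A finite run of a learner is *consistent* with $L$ if all numbers read belong to $L$ and all answers received are permitted for $L$. A correct learner cannot conjecture after a run consistent with two languages of the class.

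**Remark 4** *If $x\le v$ and $L\cap[0,v]\ne\emptyset$, then $L\cap[0,2v]$ determines the answer to the membership query $x$, including any correction.*

## 4 A General Construction

### 4.1 Points and ladders

We first arrange numbers so that one kind of correction reveals nothing, while every kind not below it reveals a hidden value.

**Lemma 5** *Given $\rho$ and $m\ge1$, one can compute an interval $I$ and distinct $h_0,\ldots,h_m\in I$ with the following property. Suppose $L$ contains both neighbours of $I$, $L\cap I=\{h_0,\ldots,h_j\}$, and $i>j$. Then the $\rho$-correction at $h_i$ does not depend on $j$ or $L$. For $\rho'\not\preceq\rho$, the $\rho'$-correction at $h_i$ is $h_j$.*

PROOF. For $\rho=\varepsilon$, take $I=[1,2m+1]$ and $h_i=i+1$. Both nonempty corrections are $h_j$.

For $\rho=\mathbf{BNP}$, take $I=[1,2m+1]$ and $h_i=2m+1-i$. The **BNP**-correction is $0$, and the **NP**-correction is $h_j$.

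For $\rho=\mathbf{NP}$, take $I=[1,3^m]$ and $h_i=3^m+1-3^{m-i}$. Since $h_i-h_j\ge2\cdot3^{m-i}$, the **NP**-correction is $3^m+1$. The **BNP**-correction is $h_j$. ∎

A translate of this configuration is a *$\rho$-ladder of height $m$*, with *rungs* $h_0,\ldots,h_m$. A *cell* is a ladder or a single *point*.

Our constructions use a computable list of cells. We place them in $N$ from left to right, leaving out $0$ and one number between consecutive cells. Let $G$ consist of all numbers outside the cells and the rung $h_0$ of every ladder. Every language constructed will contain $G$, and its other elements will be points or rungs. Thus a correction at $x$ depends only on the part of the language in the cell of $x$. At a point $x$, both nonempty corrections are $x-1$.

### 4.2 Blocks and their sums

A *block* $b$ has a type, its own cells, a *base* $R_b$, and a collection of *members*. The base and the members are sets of points and rungs of the block. One point $g$, the *tag*, belongs to every member and not to the base. No member contains the base.

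**Blocks of subset type.** Let $Q$ be $\rho\mathbf{SubQ}$ or $\rho\mathbf{LSubQ}$, and let $n\ge1$. The cells of the block $\mathsf S(Q,n)$ are, from left to right:

- points $y_1,\ldots,y_n$;
- $n+1$ $\rho$-ladders of height $n+1$, whose rungs $h_{n+1}$ we call $q_0<\cdots<q_n$;
- points $z$ and $g$.

Let $U_j$ consist of the rungs $h_1,\ldots,h_j$ of all these ladders. Let $Z_j=\{q_i\mid i<j\}$ if $Q=\rho\mathbf{SubQ}$, and $Z_j=\emptyset$ otherwise. The base and members are
$$R_b=\{q_0,\ldots,q_n,z\},\qquad C_0=\{g\},\qquad C_j=\{g,z,y_j\}\cup U_j\cup Z_j\quad(1\le j\le n).$$
Whenever $q_i\notin C_j$, the ladder of $q_i$ meets $G\cup C_j$ in exactly $h_0,\ldots,h_j$, so Lemma 5 applies.

The block $\mathsf P(Q,n)$ is $\mathsf S(Q,n)$ without the member $C_0$. The block $\mathsf K(Q,e)$ is $\mathsf S(Q,1)$, except that $C_1$ is a member only if $e\in K$.

**Blocks of membership type.** Let $Q=\rho\mathbf{MemQ}$. The block $\mathsf S(Q,n)$, which we call a *level block*, has a tag $g$ and a $\rho$-ladder of height $2^n-1$. It also has points $y_i$ for $i\in N$, and points $a_F$ for $F\subseteq N$ with $|F|<2^n$. Its base is the set of all $a_F$. For each such $F$ it has the member
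$$C_F=\{g\}\cup(R_b-\{a_F\})\cup\{y_i\mid i\in F\}\cup\{h_1,\ldots,h_{|F|}\}.$$

The block $\mathsf K(Q,e)$ has a tag $g$, points $a_s$ for $s\in N$, and a $\rho$-ladder of height $2$. Its base is $\{h_2\}$. It has the member $C_0=\{g\}\cup\{a_s\mid s\in N\}$ and, only if $e\in K$, the member
$$C_1=(C_0-\{a_{\Phi_e(e)}\})\cup\{h_1\}.$$

**Sums.** Take a computable list of blocks, possibly with repetitions. Interleave their cells effectively, preserving the order within each block. We turn each member $C$ of each block $b$ into a language $[C]$ in one of two ways.

- In the *plain sum*, $[C]=G\cup C$. Put $A_b=[C_\emptyset]$ for a level block, and $A_b=G\cup R_b$ for any other block. The class consists of all $[C]$ and all $A_b$.
- In the *rooted sum* we add one more point $f$, the *flag*. Put $A=G\cup\bigcup_bR_b$ and $[C]=(A-R_b)\cup C\cup\{f\}$. The class consists of $A$ and all $[C]$, and we put $A_b=A$ for every $b$. We also allow rooted sums without a flag.

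The members can be enumerated effectively, together with decision procedures for their languages. Hence both sums are indexed families, and a learner can find an index for any member it knows to exist. The languages $[C]$ of one block agree outside the cells of that block.

### 4.3 Upper bounds

The next lemma shows that a block is easy for every type that is not below its own.

**Lemma 6** *In either sum, suppose the target is $[C]$, where $C$ is a member of a known block $b$ of type $Q$. The following resources suffice to find $C$, uniformly in $b$.*

*(a) For $b=\mathsf S(Q,n)$ and $Q'\preceq Q$: $n$ queries of type $Q'$, with a text if $Q$ is a membership type. For $b=\mathsf P(Q,n)$: either a text alone, or $n-1$ subset queries alone.*

*(b) For a membership type $Q'\not\preceq Q$: one query of type $Q'$ and a text.*

*(c) For a subset type $Q'\not\preceq Q$: one query of type $Q'$, without text. This query is $A_b$, except when $b=\mathsf K(\rho\mathbf{MemQ},e)$ and $Q'\preceq\rho\mathbf{LSubQ}$.*

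PROOF. Let $\rho$ and $\rho'$ be the prefixes of $Q$ and $Q'$.

(a) In a block of subset type, the point $y_j$ belongs only to $C_j$. So, for $j\ge1$, we have $[C_j]\subseteq[C]$ iff $C=C_j$. Query these $n$ languages. In $\mathsf P(Q,n)$ one of the queries may be skipped, or one may simply wait for some $y_j$ in the text. In a level block, find $|F|$ by binary search on the rungs, and then wait for $|F|$ distinct points $y_i$.

(b) If $Q$ is a subset type, query $z$, which is allowed since $z\in A_b$. On 'no', $C=C_0$. On 'yes', wait for some $y_j$.

If $Q$ is a membership type, then $\rho'\not\preceq\rho$. Query the last rung of the ladder, which belongs to some language of the sum. By Lemma 5, the answer tells which rungs belong to $C$. This determines $C$ in $\mathsf K(Q,e)$. In a level block it determines $|F|$, and the text supplies $F$.

(c) In a level block, $A_b-[C_F]=\{a_F\}$, except that this difference is empty for $F=\emptyset$ in the plain sum. So the answer to $A_b$ determines $F$. In all other blocks, $A_b-[C]=R_b-C$.

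Suppose $Q$ is a subset type and $C=C_j$. If $\rho'\not\preceq\rho$, then either the counterexample is $z$, which means $j=0$, or it is some $q_i$, whose correction reveals $j$. If $\rho'\preceq\rho$, then $Q'=\rho'\mathbf{LSubQ}$ and $Q=\rho\mathbf{SubQ}$, and the least counterexample is $q_j$.

Finally, suppose $b=\mathsf K(\rho\mathbf{MemQ},e)$. If $\rho'\not\preceq\rho$, the correction at the only counterexample $h_2$ determines $C$. Otherwise we are in the exceptional case. Then query $[C_0]$, which is answered 'yes' iff $C=C_0$. ∎

### 4.4 Lower bounds

A subset learner may query languages from other blocks. We show that such queries do not help.

**Lemma 7** *Let $b$ be a block of subset type $Q$ in either sum, and let $H$ be a language of the sum. Some answer of type $Q$ to the query $H$ is permitted for every language $[C_j]$ of $b$, except when $j\ge1$ and $[C_j]=H$. This answer is computable from $b$ and a decision procedure for $H$.*

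PROOF. If $H$ contains the tag of $b$, then $H=[C_i]$, and $i$ can be read off from $y_1,\ldots,y_n$. For $i=0$, answer 'yes'. For $i\ge1$, return the point $y_i$, which is the least element of $[C_i]-[C_j]$ for every $j\ne i$.

Otherwise $H-G$ meets the cells of $b$ in either $\emptyset$ or $R_b$. Let $E$ be the part of $H-[C_j]$ outside these cells. It is decidable and independent of $j$. The first case occurs only in the plain sum, where $H$ then comes from another block. So $E\ne\emptyset$, and we return $\min E$. In the second case, return $q_n$ if $Q=\rho\mathbf{SubQ}$, and $\min(E\cup\{q_0\})$ if $Q=\rho\mathbf{LSubQ}$.

The $\rho$-correction is independent of $j$ in every case: by Lemma 5 at $q_0$ and $q_n$, and by the locality of corrections elsewhere. ∎

**Lemma 8** *Let $\mathcal L$ be a plain or rooted sum.*

*(a) If it contains $\mathsf K(Q,e)$ for every $e$, then $t_{\mathcal L}(Q)=\infty$.*

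*(b) If it contains $\mathsf S(Q,n)$, then $t_{\mathcal L}(Q)\ge n$.*

*(c) If it is rooted and contains infinitely many copies of $\mathsf S(Q,n)$, then $t_{\mathcal L}(Q)\ge n+1$.*

*(d) If it is rooted and contains two copies of $\mathsf P(Q,n)$, then $c_{\mathcal L}(Q)\ge n$.*

PROOF. Let $\mathbf M$ be a learner of type $Q$ for $\mathcal L$, with text in (a)–(c) and without text in (d).

(a) We use $\mathbf M$ to decide $K$. Given $e$, locate a block $\mathsf K(Q,e)$. Run $\mathbf M$ on a computable text for $[C_0]$ until it halts, giving answers permitted for $[C_0]$.

If $Q$ is a subset type, use the answers of Lemma 7. If a queried language contains $y_1$, then $e\in K$. If none does, then $e\notin K$, since otherwise the run would also be consistent with $[C_1]$.

Suppose $Q$ is a membership type. If $h_1$ is queried, then $h_1\in\bigcup\mathcal L$, so $e\in K$. Otherwise compute $s$ such that no $a_{s'}$ with $s'\ge s$ was read or queried. If $s\le\Phi_e(e)<\infty$, the run is consistent with $[C_1]$ as well, because the $\rho$-correction at $h_2$ is unchanged. This is impossible. Hence $e\in K$ iff $\Phi_e(e)<s$.

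(b) We prove more: *any finite run consistent with all languages $[C]$ of a block $\mathsf S(Q,n)$ can be continued, consistently with one of them, so that $n$ further queries are asked.*

For a subset type, continue with a text for $[C_0]$ and the answers of Lemma 7. If some $[C_j]$ with $j\ge1$ is not queried in the continuation, the completed run is consistent with both $[C_0]$ and $[C_j]$. So all $n$ of them are queried.

For a level block we maintain a set $F$ and numbers $s,r$. All elements of $F$ are below $s$, $|F|+2^r\le2^n$, and
$$\text{the run is consistent with }[C_{F\cup E}]\text{ whenever }E\subseteq\{s,s+1,\ldots\}\text{ and }|E|<2^r.\tag{1}$$
Initially $F=\emptyset$, $s=0$ and $r=n$.

While $r\ge1$, continue with a text for $[C_F]$ until $\mathbf M$ queries or conjectures. Increase $s$ so that no number read or now queried is a point $y_i$ with $i\ge s$, or a point $a_{F'}$ with $F'$ containing a number $\ge s$. Since $[C_F]-[C_{F\cup E}]\subseteq\{a_{F\cup E}\}$, condition (1) holds again. So $\mathbf M$ cannot conjecture, and it queries some $x$.

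- If $x=a_F$, or $x=h_i$ with $|F|<i\le|F|+2^{r-1}$, answer 'yes'. Add $[s,s+2^{r-1}-1]$ to $F$, and increase $s$ by $2^{r-1}$.
- Otherwise answer as for $[C_F]$. By the choice of $s$ and Lemma 5, this answer is permitted for every $[C_{F\cup E}]$ in (1) with $|E|<2^{r-1}$.

In both cases the invariant holds with $r-1$ in place of $r$. Thus $n$ queries are forced.

(c) Give $\mathbf M$ a text for $A$ until it first queries or conjectures. For all but finitely many copies $b$, the numbers read avoid the cells of $b$, so they lie in every language $[C]$ of $b$. Hence $\mathbf M$ must query. Choose such a copy for which the query is neither one of its languages $[C]$ nor a number in its cells. By Lemma 7, or by the locality of corrections, one answer is permitted for all its languages $[C]$. The statement proved in (b) forces $n$ more queries.

(d) We may assume $n\ge2$. Choose a copy none of whose languages $[C_j]$ is the first query of $\mathbf M$, and answer by Lemma 7. The first query excludes none of its $n$ members, and each later query excludes at most one. So at least $n$ queries are asked. ∎

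## 5 Relationships among the Query Criteria

### 5.1 Learners with text

Our main result says that, in the presence of a text, monotonicity is the only law relating the nine complexities.

**Theorem 9** *A profile $t$ equals $t_{\mathcal L}$ for some indexed family $\mathcal L$ iff $t$ is monotone.*

PROOF. Necessity is clear. Given a monotone $t$, let $\mathcal L$ be the plain sum of the following blocks, for every type $Q$:

- $\mathsf S(Q,n)$ for all integers $1\le n\le t(Q)$;
- $\mathsf K(Q,e)$ for all $e$, if $t(Q)=\infty$.

Lemma 8(a),(b) gives $t_{\mathcal L}\ge t$.

Suppose $t(Q')<\infty$. If $b$ is not a level block, $A_b$ has an element belonging to no other language, namely $q_n$ or $h_2$. The learner waits until the text shows such an element or a tag. In the first case it outputs the corresponding $A_b$. In the second it knows that the target is $[C]$ for a member $C$ of the tagged block. Let $Q$ be the type of this block.

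If $Q'\not\preceq Q$, one query suffices by Lemma 6(b),(c). If $Q'\preceq Q$, then $t(Q)\le t(Q')<\infty$. So the block is $\mathsf S(Q,n)$ with $n\le t(Q')$, and Lemma 6(a) applies. Hence $t_{\mathcal L}\le t$. ∎

It follows that any collection of separations which is not trivially contradictory has a single witness.

**Corollary 10** *Let $S$ and $T$ be nonempty sets of pairs $(Q,a)$, where $Q$ is a type and $a\in\{1,2,\ldots,*\}$. Then*
$$\bigcap_{(Q,a)\in S}Q^a\mathbf{TxtFIN}\ \subseteq\bigcup_{(Q',a')\in T}Q'^{\,a'}\mathbf{TxtFIN}$$
*iff $Q\preceq Q'$ and $a\le a'$ for some $(Q,a)\in S$ and $(Q',a')\in T$.*

PROOF. Sufficiency is trivial. For necessity, apply Theorem 9 to $t(Q')=\min\{a\mid(Q,a)\in S,\ Q\preceq Q'\}$, with $\min\emptyset=\infty$. ∎

In particular, every upward closed set of types is exactly the set of types that learn some class. There are $14$ such sets of subset types and $5$ of membership types, giving $70$ patterns.

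### 5.2 Learners without text

Without text, monotonicity is no longer the only law. A single subset query can make corrections to membership queries unnecessary.

**Theorem 11** *For all $\rho$ and $\rho'$, $\ \rho\mathbf{LSubQ}^1\mathbf{FIN}\cap\rho'\mathbf{MemQFIN}\subseteq\rho\mathbf{MemQFIN}$.*

PROOF. Let $\mathcal L$ belong to the left side and have at least two languages. Its subset learner $\mathbf M$ asks a fixed query $A\in\mathcal L$. Only the target $A$ can produce the answer 'yes'. Thus $A\ne\emptyset$, and no other language of $\mathcal L$ contains $A$.

Apply Remark 4 to the finite run of the membership learner on $A$. This gives $u$ such that no other language of $\mathcal L$ agrees with $A$ on $[0,u]$.

The new learner has the finite set $[0,u]\cap\bigcup\mathcal L$ built in, and queries all its elements. If the answers agree with $A$, it outputs $A$. Otherwise it queries the elements of $A$ in increasing order until one is rejected. That element and its $\rho$-correction form the answer to the query of $\mathbf M$. The learner passes them to $\mathbf M$ and outputs its conjecture. ∎

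Thus every profile $p=c_{\mathcal L}$ satisfies the following condition.

> (†) If $p(\rho\mathbf{LSubQ})=1$ and $p(\rho\mathbf{MemQ})=\infty$ for some $\rho$, then $p=\infty$ on all three membership types.

We now prescribe both profiles of a class at once. Note that (†) is vacuous for a profile whose values are all at least $2$.

**Theorem 12** *Let $t\le c$ be monotone profiles that take the value $\infty$ on the same types. Suppose that $t$ satisfies (†), and that $t\ge2$ and $c\ge*$ on the membership types. Then some indexed family $\mathcal L$ has $t_{\mathcal L}=t$ and $c_{\mathcal L}=c$.*

PROOF. Let $\mathcal L$ be the rooted sum of the following blocks, for every type $Q$:

- infinitely many copies of $\mathsf S(Q,n)$ for each integer $1\le n<t(Q)$;
- infinitely many copies of $\mathsf P(Q,n)$ for each integer $1\le n\le c(Q)$, if $Q$ is a subset type;
- $\mathsf K(Q,e)$ for all $e$, if $t(Q)=\infty$.

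There is one exception. If $t=\infty$ on all membership types, omit the flag and all blocks of membership type. In that case a finite run of a membership learner on $A$ touches only finitely many blocks, and is consistent with the languages $[C]$ of every other block. So no membership learner succeeds, as required.

Lemma 8 now gives $t_{\mathcal L}\ge t$ on all types, and $c_{\mathcal L}\ge c$ on subset types. We turn to the upper bounds.

*Subset types.* Let $t(Q')<\infty$, and first query $A$. The answer is 'yes' only for the target $A$, because no member contains its base. Otherwise the counterexample lies in $R_b$ and identifies the block $b$ of the target. Let $Q$ be its type.

Suppose $Q'\not\preceq Q$. By Lemma 6(c), the answer already received determines the target, unless $b=\mathsf K(\rho\mathbf{MemQ},e)$ and $Q'\preceq\rho\mathbf{LSubQ}$. In that case one more query suffices. Such a block is present only if $t(\rho\mathbf{MemQ})=\infty$ and $t<\infty$ on some membership type. So (†) gives $c(Q')\ge t(Q')\ge t(\rho\mathbf{LSubQ})\ge2$, and the extra query is available.

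Suppose $Q'\preceq Q$. Then $t(Q)<\infty$, and Lemma 6(a) applies. For $b=\mathsf S(Q,n)$ we use $n+1\le t(Q)\le t(Q')\le c(Q')$ queries in total, without text. For $b=\mathsf P(Q,n)$ we use one query with text, or $n\le c(Q)\le c(Q')$ queries without it.

*Membership types.* Let $t(Q')<\infty$, so that the flag is present. Query $f$. On 'no', output $A$. On 'yes', wait for a tag, and let $Q$ be the type of its block. If $Q'\not\preceq Q$, Lemma 6(b) gives a total of $2\le t(Q')$ queries. Otherwise the block is $\mathsf S(Q,n)$, and the total is $n+1\le t(Q')$.

It remains to compute $c_{\mathcal L}$ on membership types. Every language contains $0$, so each membership query has finitely many possible answers by Remark 4. A learner with no text and boundedly many queries therefore has finitely many possible conjectures. Since $\mathcal L$ is infinite, $c_{\mathcal L}\ge*$ on these types. Proposition 3(a) now gives $c_{\mathcal L}=c$ there. ∎

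As a consequence, (†) is the only additional law for learners without text.

**Theorem 13** *Let $c$ be a profile with $c\ge*$ on the membership types. Then $c=c_{\mathcal L}$ for some indexed family $\mathcal L$ iff $c$ is monotone and satisfies (†).*

PROOF. Necessity follows from Theorem 11. For sufficiency, take $t=c$ in Theorem 12. ∎

By Proposition 3(b),(c), the classes whose profiles are not covered by this theorem are exactly those in $\bigcup_{k\in N}\mathbf{NPMemQ}^k\mathbf{FIN}$.

## 6 Complexity Speedup with a Single Query

Jain and Kinber found a class in $\mathbf{MemQ}^2\mathbf{TxtFIN}\cap\mathbf{BNPSubQ}^1\mathbf{FIN}$ that is not in $\mathbf{NPLSubQTxtFIN}$ [JK07, Theorem 39]. They asked whether one membership query could replace the two. We show that it cannot. In particular, the hypothesis $t\ge2$ in Theorem 12 cannot be dropped. The reason is the following compactness property.

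**Lemma 14** *Let $k\in N$ and $\mathcal L\in\mathbf{BNPLSubQ}^k\mathbf{FIN}$. Assign a finite set $D_L\subseteq L$ to each nonempty $L\in\mathcal L$. Then one can select finitely many of these sets so that every nonempty language of $\mathcal L$ contains a selected set.*

PROOF. We prove this for the languages consistent with a given partial run of the learner, by induction on the number of queries still allowed.

If the learner now conjectures, at most one language is consistent. If it queries $\emptyset$, there is only one answer, and the induction hypothesis applies. If it queries $A\ne\emptyset$, select $D_A$. For a language not containing $D_A$, the least counterexample is at most $\max D_A$, and the correction is smaller or is 'none'. So these languages produce finitely many answers. Apply the induction hypothesis to each of them. ∎

**Theorem 15** *For all $k\in N$ and all $\rho$,*
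$$\mathbf{BNPLSubQ}^k\mathbf{FIN}\cap\rho\mathbf{MemQ}^1\mathbf{TxtFIN}\subseteq\bigcup_{r\in N}\left(\mathbf{LSubQ}^r\mathbf{TxtFIN}\cap\mathbf{MemQ}^r\mathbf{TxtFIN}\right).$$

PROOF. Let $\mathcal L$ belong to the left side, with membership learner $\mathbf M$. For each nonempty $L\in\mathcal L$, fix a text. Let $\sigma_L$ be the segment that $\mathbf M$ reads before it first queries or conjectures, and put $D_L=\mathrm{content}(\sigma_L)\cup\{\min L\}$.

Lemma 14 selects sets $D_1,\ldots,D_m$, with segments $\sigma_1,\ldots,\sigma_m$. Let $v$ bound the elements of these sets and the numbers that $\mathbf M$ queries at the ends of these segments. Put $u=2v$. All these finite data are built into the new learners.

For a target $L$, a fixed number of queries of either required type determines $L\cap[0,u]$. With membership queries, ask about each element of $[0,u]\cap\bigcup\mathcal L$. With subset queries, fix a language $H_P\in\mathcal L$ with $H_P\cap[0,u]=P$ for each set $P$ that arises in this way, and query all of them. We have $P\subseteq L$ iff the answer to $H_P$ is 'yes' or the least counterexample exceeds $u$. The union of these sets $P$ is $L\cap[0,u]$.

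If $L\cap[0,u]=\emptyset$, then $L=\emptyset$. Otherwise find $i$ with $D_i\subseteq L$. Run $\mathbf M$ on $\sigma_i$ followed by the input text, which together form a text for $L$. Its only query, if any, is at most $v$, and can be answered by Remark 4. Output its conjecture. ∎

In contrast, one of the separations asked for in [JK07] does hold.

**Theorem 16** $(\mathbf{SubQFIN}\cap\mathbf{NPMemQ}^1\mathbf{FIN})-\mathbf{BNPMemQTxtFIN}\ne\emptyset$.

PROOF. Let $L_e=\{3\langle e,s\rangle+2\mid s\in N\}$ and $w_e=\min L_e-1$. For $e\in K$, let
$$X_e=(L_e\cup\{w_e\})-\{3\langle e,\Phi_e(e)+1\rangle+2\}.$$
Let $\mathcal L=\{\{0\}\}\cup\{L_e\mid e\in N\}\cup\{X_e\mid e\in K\}$. This is an indexed family.

Its languages are pairwise incomparable, so a subset learner can query them in turn until it receives 'yes'. The **NPMemQ** query $0$ reveals the minimum of the target, which determines the target.

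Suppose $\mathbf M$ is a **BNPMemQ** learner with text for $\mathcal L$. Run it on $L_e$, and let $u$ bound all numbers read or queried. If $w_e$ is queried, then $e\in K$. Suppose it is not. If $u<\Phi_e(e)<\infty$, the run is also consistent with $X_e$: the deleted element exceeds $u$, and $w_e$ is never a bounded correction because $w_e+1\in X_e$. Hence $e\in K$ iff $\Phi_e(e)\le u$. This decides $K$, a contradiction. ∎

**Corollary 17** *The sets in Open Problems 40, 44 and 48–50 of [JK07] are as follows.*

| Problem | Set | Answer |
|---|---|---|
| 40 | $(\mathbf{MemQ}^1\mathbf{TxtFIN}\cap\mathbf{BNPSubQ}^1\mathbf{FIN})-\mathbf{NPLSubQTxtFIN}$ | empty |
| 44 | $(\mathbf{NPMemQ}^1\mathbf{FIN}\cap\mathbf{BNPSubQ}^1\mathbf{FIN})-\mathbf{NPLSubQTxtFIN}$ | empty |
| 48(a) | $(\mathbf{SubQFIN}\cap\mathbf{NPMemQ}^1\mathbf{FIN})-\mathbf{BNPMemQTxtFIN}$ | nonempty |
| 48(b) | $(\mathbf{SubQFIN}\cap\mathbf{BNPMemQ}^1\mathbf{FIN})-\mathbf{NPMemQTxtFIN}$ | empty |
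| 49(a) | $(\mathbf{SubQ}^1\mathbf{FIN}\cap\mathbf{NPMemQFIN})-\mathbf{BNPMemQTxtFIN}$ | empty |
| 49(b) | $(\mathbf{SubQ}^1\mathbf{FIN}\cap\mathbf{BNPMemQFIN})-\mathbf{NPMemQTxtFIN}$ | empty |
| 50(a) | $(\mathbf{NPSubQ}^1\mathbf{FIN}\cap\mathbf{NPMemQ}^1\mathbf{FIN})-\mathbf{BNPMemQTxtFIN}$ | nonempty |
| 50(b) | $(\mathbf{BNPSubQ}^1\mathbf{FIN}\cap\mathbf{NPMemQ}^1\mathbf{FIN})-\mathbf{BNPMemQTxtFIN}$ | empty |

PROOF. Theorem 15 settles 40, and Theorem 16 settles 48(a). Theorem 11 settles 49(a) and 49(b) with $\rho=\varepsilon$, and 50(b) with $\rho=\mathbf{BNP}$.

The other three answers are implicit in [JK07]. Problem 44 follows from the inclusion $\mathbf{NPMemQ}^1\mathbf{FIN}\subseteq\bigcup_r\mathbf{NPLSubQ}^r\mathbf{FIN}$, which is Theorem 21(d) there. The nonemptiness in 50(a) is Theorem 47 there. Problem 48(b) follows from Proposition 3(b),(c) above. ∎

## 7 Simulating Subset Queries on Finite Classes

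Let $s(1)=1$, $s(2)=3$, and $s(k)=2^k-2$ for $k\ge3$. We show that $s(k)$ is the exact cost of the simulation in [JK07, Theorem 19].

Fix a finite class $\mathcal L$, and let $\mathcal V\subseteq\mathcal L$. Its *height* $h(\mathcal V)$ is the largest number of languages in a chain of $\mathcal V$. Let $\mu(\mathcal V)\ge0$ be the least number of membership queries that, with a text, identify a target known to lie in $\mathcal V$. We say that $\mathcal V$ has *depth* $d$ if some strategy identifies its members with at most $d$ **SubQ** queries about languages of $\mathcal L$, without text. Since $\mathcal L$ is finite, its inclusions and all choices made below can be built into a learner.

We first sharpen the analysis of Jain and Kinber's simulation.

**Lemma 18** *Let $\mathcal V$ have depth $d$. Then $h(\mathcal V)\le2^d$ and $\mu(\mathcal V)\le2^d-1$. Suppose further that $d\ge1$ and the first query is $A$. Put $\mathcal V^+=\{L\in\mathcal V\mid A\subseteq L\}$ and $\mathcal V^-=\mathcal V-\mathcal V^+$. Then $h(\mathcal V^-)\le2^{d-1}$ and*
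$$\mu(\mathcal V)\le h(\mathcal V^-)+\max\{\mu(\mathcal V^+),\,d-2\}.\tag{2}$$

PROOF. We use induction on $d$, the case $d=0$ being trivial. The class $\mathcal V^+$ has depth $d-1$. So does every chain in $\mathcal V^-$, because a counterexample for its largest language serves for the whole chain. This gives both height bounds.

Call a language of $\mathcal V$ a *candidate* if it is consistent with the text and the membership answers so far. Simulate the subset strategy by repeating the following steps.

1. Read the text until the candidates have a least element $B$ under inclusion. This happens because eventually every candidate contains the target. If $B$ is the only candidate, output it.
2. Let $H$ be the pending subset query. If $H\subseteq B$, answer it with 'yes'.
3. Otherwise query some $x\in H-B$. On 'no', answer $H$ with the counterexample $x$. On 'yes', leave $H$ pending.

A 'yes' in step 3 removes the least candidate. So every membership query lowers either the height of the candidates or the remaining depth. Just before a query these are at least $2$ and $1$, respectively. From a position of height $h$ and depth $d'$, the procedure therefore asks at most $\max\{0,h+d'-2\}$ queries.

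Put $h=h(\mathcal V^-)$. While $A$ is pending, each 'yes' in step 3 lowers the height of the candidates in $\mathcal V^-$. So at most $h$ membership queries are asked during this time. If $A$ is answered with 'yes', switch to an optimal learner for $\mathcal V^+$. If the $j$-th membership query yields a counterexample to $A$, the candidates then have height at most $h-j+1$ and depth $d-1$. Continuing the procedure gives a total of at most $\max\{j,h+d-2\}$.

This proves (2). By induction, (2) gives $\mu(\mathcal V)\le2^d-1$. ∎

The saving of one query comes from the fact that the first subset query must itself be a language of the class.

**Theorem 19** *For $k\ge1$, every finite class in $\mathbf{SubQ}^k\mathbf{FIN}$ is in $\mathbf{MemQ}^{s(k)}\mathbf{TxtFIN}$.*

PROOF. Lemma 18 covers $k\le2$, so let $k\ge3$. Then $k-2\le2^{k-2}-1$. Let $A$ be the first query, and let $A'$ be the query that follows 'yes' (take $A'=A$ if there is none).

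If $A'\subseteq A$, then $\mathcal L^+$ has depth $k-2$, and (2) gives $\mu(\mathcal L)\le3\cdot2^{k-2}-1\le2^k-2$.

Now let $A'\not\subseteq A$. The languages of $\mathcal L^+$ that do not contain $A'$ form a class of height at most $2^{k-2}$ with least element $A$. Applying (2) with first query $A'$ gives
$$\mu(\mathcal L^+-\{A\})\le(2^{k-2}-1)+(2^{k-2}-1)=2^{k-1}-2.\tag{3}$$

Read the text until the candidates have a least element $B$. If $A\subseteq B$, then $2^{k-1}-1$ queries suffice. If $A$ is not a candidate, then (2) and (3) give the bound $2^k-2$. In the remaining case $B$ is a proper subset of $A$, and we query some $x\in A'-A$.

The answer 'yes' removes both $A$ and $B$. By (2) and (3), the total is at most $1+(2^{k-1}-1)+(2^{k-1}-2)=2^k-2$.

After the answer 'no', the candidates containing $A$ have depth $k-2$. By (2), the total is at most $1+2^{k-1}+(2^{k-2}-1)\le2^k-2$. ∎

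The bound cannot be lowered, even with nearest positive examples.

**Theorem 20** *For every $k\ge1$, some finite class in $\mathbf{SubQ}^k\mathbf{FIN}$ lies outside $\rho\mathbf{MemQ}^{s(k)-1}\mathbf{TxtFIN}$ for all $\rho$.*

PROOF. For $k=1$, take a chain of two languages.

For $k=2$, add all even numbers to each of $\emptyset,\{1\},\{3\},\{1,3\},\{1,3,5\}$. Corrections then carry no information. A subset query for the fourth language leaves a chain of two, so two subset queries suffice. Give a membership learner a text for the least language. Answer its first query with 'no' if it is $5$, and with 'yes' otherwise. A chain of three languages remains. On a text for the least of them, the learner must ask a second query. Two of the three share an answer to it, and a text for the smaller of these forces a third query.

Let $k\ge3$ and $D=2^k-2$. Let $W$ be the set of binary strings of length less than $D$, let $E=\{e_2,\ldots,e_k\}$ be a set of new elements, and code $U=W\cup E$ into $N$. For $v\in W$, let
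$$L_v=U-\{w\in W\mid v\text{ is a prefix of }w\}.$$
Split $[0,D-1]$ into consecutive intervals $I_1,\ldots,I_k$, with $|I_2|=2^{k-2}-1$ and $|I_i|=2^{k-i}$ for $i\ne2$. Let $W_i$ consist of the strings with length in $I_1\cup\cdots\cup I_i$. Put
$$A_1=W_1\cup E,\qquad A_i=W_i\cup(E-\{e_i\})\quad(2\le i\le k).$$
Let $\mathcal L=\{U,A_1,\ldots,A_k\}\cup\{L_v\mid v\in W\}$.

A subset learner queries $A_1,A_2,\ldots$ until it receives 'no'. If the target is $A_i$ with $i\ge2$, the only counterexample to $A_1$ is $e_i$, and no other language omits $e_i$. If all $k$ answers are 'yes', the target is $U$. Otherwise the first 'no', say to $A_i$, comes with a string $w$. The target is then $L_v$ for a prefix $v$ of $w$ with length in $I_i$, or possibly $A_1$ if $i=2$. These languages form a chain of at most $2^{k-i}$ elements, and binary search takes $k-i$ more queries. Thus $\mathcal L\in\mathbf{SubQ}^k\mathbf{FIN}$.

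Against a membership learner we answer every query with 'yes', so no correction is ever given. We maintain a string $v$, initially empty, such that $|v|$ queries have been asked and $L_v$ contains all numbers read or queried. Continue with a text for $L_v$. The run is consistent with both $L_v$ and $U$, so the learner must query some $x$. If $|v|<D-1$, then $L_{v0}$ and $L_{v1}$ both contain $L_v$, and their union is $U$. Replace $v$ by a child whose language contains $x$. If $|v|=D-1$, then $x$ is the $D$-th query of a run consistent with $U$. ∎

## 8 Conclusion

For one-shot learners with text, the nine query complexities are as independent as the definitions permit. Any separation or speedup with positive query bounds that is not ruled out trivially does occur. Without text, a single subset query imposes further restrictions, and these explain why several separations sought in [JK07] do not exist.

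Two cases are not classified here. The first concerns profiles without text that have a finite entry for a membership type. These include the profiles of all finite classes, where numerical relations between the entries appear. The second concerns pairs $(t_{\mathcal L},c_{\mathcal L})$ outside the hypotheses of Theorem 12. Theorem 15 shows that additional laws hold there, and we do not know a complete list of them.

## References

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[BDT06] L. Becerra-Bonache, A. H. Dediu, and C. Tîrnăucă. Learning DFA from correction and equivalence queries. In *Grammatical Inference: Algorithms and Applications (ICGI 2006)*, volume 4201 of *Lecture Notes in Artificial Intelligence*. Springer, 2006.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JK07] S. Jain and E. Kinber. One-shot learners using negative counterexamples and nearest positive examples. Technical Report TRA3/07, School of Computing, National University of Singapore, 2007.

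[JK09] S. Jain and E. Kinber. One-shot learners using negative counterexamples and nearest positive examples. *Theoretical Computer Science*, 410(27–29):2562–2580, 2009.

[MSS+25] F. Mansouri, H. U. Simon, A. Singla, Y. Chen, and S. Zilles. Formal models of active learning from contrastive examples. arXiv:2506.15893, 2025.

[MSZ26] S. M. Mousawi, P. San Pietro, and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

[Tir08] C. Tîrnăucă. A note on the relationship between different types of correction queries. In *Grammatical Inference: Algorithms and Applications (ICGI 2008)*. Springer, 2008.
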